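# Robustness Limits of Control Lyapunov Function Guided Reinforcement Learning at High Control Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal policies for control Lyapunov function guided reinforcement learning (CLF-RL) are known to be exponentially stabilizing and, in discrete time, input-to-state stable. We show that this robustness does not extend to continuous time in general and is not uniform in the sampling period $h$. Let $\gamma$ be the discount rate, $\alpha$ the CLF rate, and $L$ the rate at which trajectories with a common input can separate. Consider the core CLF rewards and globally Lipschitz plants whose optimal closed loop has linear growth. The disturbance gain is $O(1)$, $O(\log(1/h))$, or $O(h^{-(L-\gamma-\alpha/2)/(\gamma+\alpha)})$, according as $L$ is below, at, or above $\gamma+\alpha/2$. A three-state bilinear plant, exponentially stable with zero input, attains the last two rates. Its input set is convex if the reward asks for the rate $\alpha$, and finite if it asks for less. In the convex case, an arbitrarily small decaying disturbance drives the continuous time optimal loop to infinity. For $L>2\gamma+3\alpha/2$, a second plant shows that robustness also vanishes with the saturated, clipped, and regularized rewards used in practice.

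## I. Introduction

Locomotion policies are commonly trained by reinforcement learning (RL) in a simulator and then run on hardware that differs from it. CLF-RL [2] builds the reward from a control Lyapunov function (CLF), penalizing its value and any violation of its decrease condition. Olkin, Compton, and Ames [1] proved that the resulting optimal policies are locally exponentially stabilizing. In discrete time they also proved input-to-state stability (ISS) with respect to disturbances and policy errors. That argument uses the continuity of the value function and gives no size for the gain. It has no continuous time counterpart in [1], where the role of the control frequency is left open.

The closest quantitative results are sufficient conditions. Moldenhauer et al. [4] bound the model mismatch tolerated by discounted optimal control of a fixed discrete time model. Lin et al. [5] treat continuous time, assuming a $C^2$ value function. Westenbroek et al. [3] show that CLF shaping tolerates suboptimality in value. Performance estimates for predictive control are known to become conservative under fast sampling [9]. It is also classical that the Hölder exponent guaranteed for a value function depends on the ratio of the discount rate to the expansion rate [10].

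Negative results on the robustness of optimal control go back to Doyle [6]. The nonrobust predictive controllers of Grimm et al. [7] rely on state or terminal constraints. Teel and Hespanha [8] construct exponentially stable systems that decaying disturbances drive to infinity. We obtain the latter behavior from an optimal state feedback, with a continuous value function and no state constraints.

This paper determines how the robustness guarantee of [1] depends on the control frequency. Under the assumptions of Section III, we find the exact threshold for continuous time ISS when the reward asks for the full CLF rate. We then find the exact worst-case order of the sampled-data gain, and finally give a lower bound for the practical rewards.

The examples share one mechanism. The policy pays to move a coordinate slightly away from zero, because an unstable mode will later turn this offset into a large relative decrease of the CLF. A disturbance erases the offset, and the policy pays again. A shorter sampling period allows a smaller payment, so a smaller offset becomes worth buying, and a weaker disturbance can erase it.

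## II. Preliminaries

### A. Continuous Time

Consider
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
with $\mathcal U$ compact and $f(0)=0$. Let $V$ be a CLF with rate $\alpha>0$. Fix design parameters $\beta,\rho,\gamma>0$ and $0<\lambda\le\alpha$. The problem of [1] is to minimize $\int_0^\infty e^{-\gamma t}\ell_0\,dt$ over measurable inputs, where
$$\ell_0(x,u)=\beta V(x)+\rho[\dot V(x,u)+\lambda V(x)]_+ .$$

We call $\pi^*$ an *optimal policy* if, from each state $x$, some optimal input satisfies $u(t)=\pi^*(x(t))$ almost everywhere and has $\pi^*(x)$ as a limit point of $t^{-1}\int_0^tu$ as $t\downarrow0$. The second condition excludes arbitrary values on sets that optimal trajectories cross instantly.

### B. Discrete Time

For $h\in(0,1]$, inputs are held constant between the sample times $kh$. Write $x_k=x(kh)$, let $F_h$ be the exact one-step map, and let $\lfloor t\rfloor$ be the last sample time not exceeding $t$. The stage cost and value function are
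$$\ell_h(x,u)=\beta V(x)+\frac{\rho}{h}\big[V(F_h(x,u))-e^{-\lambda h}V(x)\big]_+,\tag{2}$$
$$J(x_0)=\inf_u\int_0^\infty e^{-\gamma\lfloor t\rfloor}\ell_h\big(x(\lfloor t\rfloor),u(t)\big)\,dt.\tag{3}$$
This is the nominal discrete time problem of [1], with discount factor $e^{-\gamma h}$, weights $h\beta$ and $\rho$, and decay parameter $1-e^{-\lambda h}$. An optimal policy selects a minimizer in the Bellman equation.

We denote continuous time by $h=0$, in which case every time is a sample time. For all $h\in[0,1]$, the disturbed loop is
$$\dot x(t)=F\big(x(t),\pi^*(x(\lfloor t\rfloor))\big)+d(t),\tag{4}$$
with absolutely continuous solutions. An *ISS gain* is a class $\mathcal K$ function $\chi$ such that all solutions satisfy $\|x(t)\|\le b(\|x_0\|,t)+\chi(\|d\|_\infty)$ for some class $\mathcal{KL}$ function $b$. Since $d$ enters the differential equation, gains at different sampling periods are directly comparable.

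Throughout, $c$ and $C$ denote positive constants that may change between lines. They may depend on the plant, the CLF, and the design parameters, but not on $h$.

## III. Continuous Time Robustness

We state the assumptions and lemmas for all $h\in[0,1]$, so that Section IV can reuse them.

**Assumption 1.** We have $c_1\|x\|^2\le V(x)\le c_2\|x\|^2$ with $c_1>0$. From every state, some admissible input makes $e^{\alpha t}V(x(t))$ nonincreasing over the sample times.

**Assumption 2.** The maps $f$, $g$, and $\nabla V$ are globally Lipschitz. For some $L\ge0$, any two trajectories with the same input satisfy $\|x(t)-x'(t)\|\le Ce^{Lt}\|x(0)-x'(0)\|$.

**Assumption 3.** An optimal policy $\pi^*$ exists and satisfies $\|F(x,\pi^*(x))\|\le C\|x\|$.

This growth bound is the consequence of closed loop Lipschitz continuity that is used in [1, Theorem 1]. It is automatic when $g(0)=0$, and is a real restriction otherwise.

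Set
$$\theta=\gamma+\alpha,\qquad \nu=L+\alpha/2,\qquad
\Gamma(h)=\begin{cases}1,&\nu<\theta,\\ \log(e/h),&\nu=\theta,\\ h^{1-\nu/\theta},&\nu>\theta.\end{cases}\tag{5}$$
Note that $\nu-\theta=L-\gamma-\alpha/2$.

For $\nu\ge\theta$, our main example has state $x=(s,p,y)$ and dynamics
$$\begin{aligned}\dot s&=\alpha(u_1-\tfrac12)s,\\ \dot p&=\alpha(u_1-\tfrac12)p,\\ \dot y&=\alpha(u_1-\tfrac12)y+u_1p+\nu u_2y-u_3s,\end{aligned}\tag{6}$$
with
$$\mathcal U=\{u\in[0,1]^3:u_1+u_2\le1\},\qquad V=s^2+p^2+(s-y)^2.$$
The input $u=0$ gives $\dot x=-\frac\alpha2x$. Thus the CLF controller has ISS gain $\chi(r)=2r/\alpha$ at every sampling period. Since $g(0)=0$, the convention $0\in\operatorname{int}\mathcal U$ of [1] can be met by translating the input.

**Theorem 1.** *Let $h=0$.*

*(a) If Assumptions 1–3 hold with $L<\gamma+\alpha/2$, then every solution of (4) satisfies*
$$\|x(t)\|\le Ce^{-\alpha t/4}\|x_0\|+C\|d\|_\infty .$$

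*(b) Let $L\ge\gamma+\alpha/2$ and $\lambda=\alpha$, with $\beta,\rho>0$ arbitrary. Then (6) satisfies Assumptions 1–3. For every optimal policy and every $r>0$, there are $x_0$ and $d$ with $\|x_0\|\le r$ and $\|d(t)\|\le re^{-t}$ such that (4) has a unique solution and $\|x(t)\|\to\infty$.*

The proof uses six lemmas. The first is the nominal argument of [1], with $\alpha$ kept in place of $\lambda$. Let $K_h=h\beta/(1-e^{-\theta h})$ and $K_0=\beta/\theta$.

**Lemma 1.** *Under Assumptions 1–3, $c\|x\|^2\le J(x)\le K_hV(x)$. Optimal trajectories of $\pi^*$ satisfy $J(x(t))\le e^{-\alpha t}J(x_0)$ at sample times, and $\|x(t)\|+\|\dot x(t)\|\le Ce^{-\alpha t/2}\|x_0\|$ almost everywhere.*

*Proof.* The input of Assumption 1 incurs no violation penalty and costs at most $K_hV(x_0)$.

Assumption 3 and Grönwall's inequality give $\|\dot x(t)\|\le C\|x(\lfloor t\rfloor)\|$. Hence $\|x(t)\|\ge\|x_0\|/2$ for $t\le c$, which gives the lower bound on $J$.

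Finally, $\ell_h\ge\beta V\ge\beta J/K_h$. The principle of optimality therefore gives $e^{-\gamma h}J(x_{k+1})\le e^{-\theta h}J(x_k)$ if $h>0$, and $\frac{d}{dt}J=\gamma J-\ell_0\le-\alpha J$ if $h=0$. The remaining bounds follow. ∎

The next proof replays an optimal input for a finite time, as in [4, Proposition 3] and [10].

**Lemma 2.** *Suppose Assumptions 1–3 hold, $T$ is a sample time, $\|x\|\le R$, and $\|x-x'\|e^{\nu T}\le R$. Then*
$$J(x')-J(x)\le CR\|x-x'\|\int_0^Te^{(\nu-\theta)t}dt+CR^2e^{-\theta T}.\tag{7}$$
*In particular, $J$ is continuous.*

*Proof.* On $[0,T]$, apply from $x'$ the optimal input for $x$. By Lemma 1 and Assumption 2, both trajectories are bounded by $CRe^{-\alpha t/2}$. The difference $E(t)=V(x'(t))-V(x(t))$ satisfies
$$\dot E=\nabla V(x')^T\big(F(x',u)-F(x,u)\big)+\big(\nabla V(x')-\nabla V(x)\big)^T\dot x .$$
Hence $|E|+|\dot E|\le CR\|x(0)-x'(0)\|e^{(L-\alpha/2)t}$. The difference of the stage costs obeys the same bound, and discounting gives the first term of (7). The remaining cost is at most $e^{-\gamma T}K_hV(x'(T))\le CR^2e^{-\theta T}$.

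For continuity, apply (7) in both directions, let $x'\to x$, and then let $T\to\infty$. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, $g(0)=0$, and either $h>0$ or $\mathcal U$ is convex. Then optimal policies exist, and all of them satisfy Assumption 3.*

*Proof.* The growth bound holds for every $u\in\mathcal U$. The set of inputs is compact, in the product topology if $h>0$ and in the weak-* topology if $h=0$. Trajectories depend continuously on the input, uniformly on bounded intervals. The cost is lower semicontinuous, because the stage cost is continuous, nonnegative, and, for $h=0$, convex in $u$. Thus the optimal inputs from $x$ form a nonempty compact set. This settles $h>0$.

For $h=0$ we use Krylov's selection argument [11]. Over the optimal inputs, successively minimize the countably many functionals $\int_0^\infty e^{-jt}u_i(t)\,dt$, $j=1,2,\dots$, in a fixed order. They are continuous and separate inputs, so exactly one input $u^x$ remains.

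Replacing the tail of $u^x$ after time $t$ by another optimal input from $x(t)$ preserves optimality. It changes each functional by a positive multiple of the change for the tail. Hence that tail equals $u^{x(t)}$. Let $\pi^*(x)$ be any limit point of $t^{-1}\int_0^tu^x$ as $t\downarrow0$. Then $\pi^*(x(t))=u^x(t)$ at every Lebesgue point of $u^x$. ∎

We now turn to (6). Assumption 1 holds with $u=0$. The system matrix is triangular, with the first two diagonal entries at most $\alpha/2<L$ and the third at most $\nu-\alpha/2=L$. Variation of constants gives Assumption 2, and Lemma 3 gives Assumption 3.

We work in the invariant half space $s>0$. There $\epsilon:=p/s$ is constant along trajectories. With $\eta:=y/s$ and $m(t):=\int_0^tu_1$,
$$\dot\eta=\epsilon u_1+\nu u_2\eta-u_3,\qquad e^{\alpha t}s(t)^2=s_0^2e^{2\alpha m(t)}.\tag{8}$$
Let $v(t)=e^{\alpha t}V(x(t))$. Then
$$\frac{d}{dt}\log v=2\alpha u_1-\frac{2(1-\eta)}{1+\epsilon^2+(1-\eta)^2}\,\dot\eta .$$
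The fraction lies in $[0,1]$ when $\eta\le1$. So for $\eta\le1$ and $0<\epsilon\le\min\{1,\alpha\}$,
$$\frac{d}{dt}\log v\ge-\nu[\eta]_+,\qquad\text{and}\qquad 0\le\frac{d}{dt}\log v\le2\alpha\ \text{ if }u_2=u_3=0.\tag{9}$$

Following the idea in [3] of adding the CLF to the value function, define
$$W=J+\rho e^{\gamma h}V,\qquad \psi=\frac{K_hV-J}{W},\qquad w(t)=e^{\alpha t}W(x(t)).$$
The function $\psi$ measures the advantage of the optimal policy over the CLF controller. It is continuous, and it is constant on rays because $J$ is homogeneous of degree two. Moreover, $0\le\psi\le C$, and $1+\psi=(K_h+\rho e^{\gamma h})v/w$ along trajectories.

**Lemma 4.** *Let $\lambda=\alpha$, let $h\ge0$ be small, and let $t_1<t_2$ be sample times. The quantity*
$$\log\frac{w(t_2)}{w(t_1)}+\theta\int_{t_1}^{t_2}\psi(x(\lfloor t\rfloor))\,dt$$
*is at most $0$ along optimal trajectories. It is at least $-Ch(t_2-t_1)$ along any trajectory on which $v$ is nondecreasing.*

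*Proof.* We replace $[\,\cdot\,]_+$ in the stage cost by its argument. This cannot increase the cost, and leaves it unchanged when $v$ is nondecreasing.

For $h>0$, an optimal step therefore satisfies
$$J(x_k)\ge(h\beta-\rho e^{-\alpha h})V(x_k)+e^{-\gamma h}W(x_{k+1}).$$
Using $h\beta=(1-e^{-\theta h})K_h$, this rearranges to
$$w((k+1)h)\le w(kh)\big(1-(e^{\theta h}-1)\psi(x_k)\big).$$
If $v$ is nondecreasing, the Bellman inequality gives the reverse. The logarithm of the last factor lies between $-\theta h\psi-Ch^2$ and $-\theta h\psi$. Summing over steps proves both claims.

For $h=0$, the continuous function
$$G(t)=e^{-\gamma t}J(x(t))+\int_0^te^{-\gamma t'}\big(\beta V+\rho(\dot V+\alpha V)\big)dt'$$
is nonincreasing in the first case and nondecreasing in the second. Thus $w$ is continuous and locally of bounded variation. Integration by parts gives $dG=e^{-\theta t}(dw+\theta\psi w\,dt)$. Divide by $e^{-\theta t}w$ and integrate. ∎

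For $0<z\le1$, direct integration gives
$$H(z):=\int_0^\infty e^{-\theta t}\min\{ze^{\nu t},1\}\,dt\asymp\begin{cases}z\log(e/z),&\nu=\theta,\\ z^{\theta/\nu},&\nu>\theta,\end{cases}\tag{10}$$
where $\asymp$ means equality up to constant factors. Replacing $t$ by $\lfloor t\rfloor$ in the integrand changes only these factors. Write $\mathbf e_i$ for the standard basis vectors.

**Lemma 5.** *For each $N\ge1$ there is $B_N$ such that the following holds for every sufficiently small sample time $\tau>0$, uniformly in $h$. If $\epsilon=B_N/\Gamma(\tau)$ and $0\le\eta\le\epsilon\tau$, then $\psi\ge N\tau$. This is true for every $\lambda\le\alpha$. For $h>0$, it is also true with $\mathcal U$ replaced by $\{0,\mathbf e_1,\mathbf e_2\}$.*

*Proof.* Take $s_0=1$. Note that $h\le\tau$, and that $\epsilon\to0$ as $\tau\to0$. Apply $\mathbf e_1$ for time $\tau$, then $\mathbf e_2$ until the first sample time with $\eta\ge1/2$, and then $0$. For small $\tau$, we have $\eta\le1$ throughout.

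During the first phase, $v$ increases by at most $C\tau$, and the violation penalty totals at most $C\tau$. Afterwards $v$ is nonincreasing, so the penalty vanishes. Since $(1-\eta)^2\le1-\eta$ on $[0,1]$,
$$v(\tau+t)\le v(0)+C\tau-\min\{\epsilon\tau e^{\nu t},1/2\}.$$
The state cost is $\beta\int_0^\infty e^{-\theta\lfloor t\rfloor}v(\lfloor t\rfloor)\,dt$, which would equal $K_hV(x_0)$ if $v$ were constant. By (10), in both of its cases,
$$K_hV(x_0)-J(x_0)\ge cH(\epsilon\tau)-C\tau\ge\big(cB_N^{\theta/\nu}-C\big)\tau .$$
Since $W(x_0)\le C$, a large $B_N$ suffices. ∎

The last lemma compares an optimal trajectory with one that reaches the same ray using only $u_1$.

**Lemma 6.** *Let $\lambda=\alpha$, and take $N,\tau,\epsilon$ as in Lemma 5, with $\tau$ small. Consider an optimal trajectory with $0\le\eta(0)<\epsilon\tau$. The first sample time $T$ with $\eta(T)\ge\epsilon\tau$ is finite. On $[0,T]$ we have $\eta\le2\epsilon\tau$ and $\psi(x(\lfloor t\rfloor))\ge\psi(x_0)$.*

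*Set $m^\circ=(\eta(T)-\eta(0))/\epsilon$, and let $T^\circ$ be the first sample time that is at least $m^\circ$. Let $x^\circ$ be the trajectory from $x_0$ with constant input $(m^\circ/T^\circ)\mathbf e_1$. Then*
$$\theta\int_0^T\psi(x(\lfloor t\rfloor))\,dt\le\theta\int_0^{T^\circ}\psi(x^\circ(\lfloor t\rfloor))\,dt+ChT^\circ+4\alpha\nu\tau\int_0^Tu_2\,dt.\tag{11}$$

*Proof.* Take $\tau\le1/(4\nu)$. Then $\dot\eta\le\epsilon$ while $\eta\le2\epsilon\tau$. Hence $\eta\le\epsilon(\tau+h)\le2\epsilon\tau$ up to time $T$.

By (9) and Lemma 4, between sample times up to $T$ the function $\log(1+\psi)$ increases by at least the integral of $\theta\psi(x(\lfloor t\rfloor))-2\nu\epsilon\tau$. This integrand is initially positive, since $\psi(x_0)\ge N\tau$ and $\epsilon$ is small. By induction, or by continuity if $h=0$, it never falls below its initial value. Since $\psi$ is bounded, $T$ is finite.

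The states $x(T)$ and $x^\circ(T^\circ)$ lie on the same ray. Writing $w^\circ$ for $w$ along $x^\circ$, homogeneity and (8) give
$$\log\frac{w^\circ(T^\circ)}{w(T)}=2\alpha\big(m^\circ-m(T)\big)=\frac{2\alpha}{\epsilon}\int_0^T(\nu u_2\eta-u_3)\,dt\le4\alpha\nu\tau\int_0^Tu_2\,dt.$$
By (9), $v$ is nondecreasing along $x^\circ$ on $[0,T^\circ]$. Applying Lemma 4 to both trajectories gives (11). ∎

*Proof of Theorem 1.* (a) For $x\ne x'$, apply Lemma 2 with $R=\|x\|+\|x'\|$ and $\|x-x'\|e^{\nu T}=R$. Since $\nu<\theta$,
$$|J(x)-J(x')|\le C(\|x\|+\|x'\|)\|x-x'\|.$$
Thus $J$ is locally absolutely continuous along solutions of (4).

Fix a time $t$ at which (4) holds and $J(x(\cdot))$ is differentiable. Let $x^*$ be the optimal trajectory from $x(t)$ in the definition of $\pi^*$. Since $F$ is affine in $u$, there are $\tau_j\downarrow0$ with
$$x(t+\tau_j)=x^*(\tau_j)+\tau_jd(t)+o(\tau_j).$$
Lemma 1 now gives
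$$\frac{d}{dt}J(x(t))\le-\alpha J+C\|x\|\|d\|\le-\frac\alpha2J+C\|d\|^2.$$
Integrating and using the quadratic bounds on $J$ proves (a).

(b) Fix $N\ge1$ with $\theta N>8\alpha\nu$, and consider any optimal trajectory as in Lemma 6. For fixed $\epsilon$, $\psi$ is a function of $\eta$ alone. Since $T^\circ=m^\circ$, a change of variables gives
$$\int_0^{T^\circ}\psi(x^\circ)\,dt=\frac1\epsilon\int_{\eta(0)}^{\eta(T)}\psi\,d\eta=\int_0^T\psi(x)\frac{\dot\eta}{\epsilon}\,dt.$$
Using (8), $u_2\le1-u_1$, and $2\nu\tau\le1/2$, we have $1-\dot\eta/\epsilon\ge\frac12(1-u_1)+u_3$. Hence (11) implies
$$\theta N\tau\int_0^T\Big(\tfrac12(1-u_1)+u_3\Big)dt\le4\alpha\nu\tau\int_0^T(1-u_1)\,dt.$$
The choice of $N$ forces $u=\mathbf e_1$ almost everywhere on $[0,T]$. Therefore $\pi^*(x_0)=\mathbf e_1$.

Let $\tau(\epsilon)$ solve $\Gamma(\tau)=B_N/\epsilon$. We have shown that, for some $\epsilon_1>0$, every optimal policy equals $\mathbf e_1$ on the open cone
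$$\mathcal C=\{s>0,\ 0<\epsilon<\epsilon_1,\ 0<\eta<\epsilon\tau(\epsilon)\}.$$
There, (4) is the linear equation $\dot x=\frac\alpha2x+p\,\mathbf e_3+d$.

Choose $0<p_0<\epsilon_1s_0$. The curve
$$s=s_0e^{\alpha t/2},\qquad p=p_0e^{-t},\qquad y=\tfrac12\,p\,\tau(p/s)$$
stays in $\mathcal C$ and diverges. It is the unique solution of (4) for $d:=\dot x-\frac\alpha2x-p\,\mathbf e_3$.

The function $\tau(\epsilon)$ equals $(\epsilon/B_N)^{\theta/(\nu-\theta)}$ or $e^{1-B_N/\epsilon}$, so $\epsilon\tau'(\epsilon)$ is bounded on $(0,\epsilon_1)$. Consequently $\|d(t)\|\le Cp_0e^{-t}$. Scaling $(s_0,p_0)$ toward zero completes the proof. ∎

By Lemma 1, the undisturbed optimal trajectories of (6) converge exponentially from every state. Its optimal closed loop cannot be locally Lipschitz, since that would imply local ISS.

## IV. Discrete Time Robustness

For each $h>0$, the sampled plant (6) satisfies the hypotheses of [1, Theorem 2 and Corollary 1]. We first determine how quickly the resulting robustness is lost as $h\to0$. We then treat the practical rewards, and finally restate the bounds for ISS gains and learned policies.

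### A. Nominal Formulation

**Theorem 2.** *(a) Under Assumptions 1–3, for $h\in(0,1]$ every solution of (4) satisfies*
$$\|x(t)\|\le Ce^{-\alpha t/4}\|x_0\|+C\,\Gamma(h)\|d\|_\infty.\tag{12}$$

*(b) Let $L\ge\gamma+\alpha/2$, with $\beta,\rho>0$ arbitrary. Consider (6), with its convex input set if $\lambda=\alpha$ and with input set $\{0,\mathbf e_1,\mathbf e_2\}$ if $\lambda<\alpha$. For every small $h>0$ there is a nonempty open cone with the following property. For every optimal policy and every $x_0$ in the cone, some disturbance gives*
$$\|d(t)\|\le\frac{C}{\Gamma(h)}\|x(t)\|\quad\text{and}\quad\|x(t)\|\ge e^{\alpha t/4}\|x_0\|\qquad\text{for all }t\ge0.$$

*Proof.* (a) Let $\bar d$ bound $\|d\|$ during step $k$, and let $\hat x$ be the undisturbed successor of $x_k$. Then $\|\hat x\|\le C\|x_k\|$ and $\|x_{k+1}-\hat x\|\le Ch\bar d$.

For $\omega\in(0,1)$, let $T$ be the first sample time with $e^{-\theta T}\le\omega h$. In each case of (5),
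$$he^{\nu T}+\int_0^Te^{(\nu-\theta)t}dt\le C_\omega\Gamma(h),$$
where only constants marked $C_\omega$ depend on $\omega$. Lemma 2 therefore applies to $\hat x$ and $x_{k+1}$ with $R=C\|x_k\|+C_\omega\Gamma(h)\bar d$. By Lemma 1 and Young's inequality,
$$\begin{aligned}J(x_{k+1})&\le e^{-\alpha h}J(x_k)+C_\omega hR\,\Gamma(h)\bar d+C\omega hR^2\\&\le e^{-\alpha h}J(x_k)+C\omega h\|x_k\|^2+C_\omega h\,\Gamma(h)^2\bar d^{\,2}.\end{aligned}$$
Since $J\ge c\|x\|^2$, a small $\omega$, independent of $h$, gives
$$J(x_{k+1})\le e^{-\alpha h/2}J(x_k)+Ch\,\Gamma(h)^2\bar d^{\,2}.\tag{13}$$
Iteration proves (12) at the sample times. Between them, $\|x(t)\|\le C(\|x_k\|+\bar d)$.

(b) Let $\zeta(x,u)=(p/s)u_1+\nu u_2\eta-u_3$, the value of $\dot\eta$ in (8). We will find a state $\bar x$, with $p/s=\epsilon\le C/\Gamma(h)$, at which *every* optimal action satisfies
$$u_1>3/4,\qquad\zeta>0,\qquad u_3+\zeta<2\epsilon.\tag{14}$$

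Suppose first that $\lambda=\alpha$. Apply Lemma 6 with $\tau=20h$, $\eta(0)=0$, and $N$ large. Then $\epsilon=B_N/\Gamma(20h)$ has the required order. The set of optimal actions at each state is compact, so we may use an optimal trajectory that always chooses an optimal action with the smallest next value of $\eta$.

We have $\tau\le m^\circ\le2\tau$ and $T^\circ\le m^\circ+h\le1.05\,m^\circ$. By (9) and Lemma 4, $\log(1+\psi)$ increases by at most $Ch$ per step along $x^\circ$. Thus $\psi\le\psi(x_0)+C\tau$ at its sample times up to $T^\circ$. Inequality (11) gives
$$\big(\theta\psi(x_0)-4\alpha\nu\tau\big)T\le\big(\theta\psi(x_0)+C\tau\big)T^\circ,$$
with $C$ independent of $N$. Since $\psi(x_0)\ge N\tau$, a large fixed $N$ ensures $T\le1.05\,T^\circ$. It follows that $\eta(T)=\epsilon m^\circ\ge0.9\,\epsilon T$.

Some step before $T$ therefore raises $\eta$ by at least $0.9\,\epsilon h$. Let $\bar x$ be its initial state. By the choice of trajectory, every optimal action at $\bar x$ raises $\eta$ at least as much.

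During any such step, $\eta\le2\epsilon\tau$. Hence $0.9\le u_1+2\nu\tau$, and $u_1>3/4$ for small $h$. Solutions of a scalar autonomous equation are monotone, so the initial velocity $\zeta$ is positive. Finally, $u_3+\zeta=\epsilon u_1+\nu u_2\eta\le\epsilon$. This proves (14).

For the finite input set, apply Lemma 5 with $N=1$ and $\tau=h$, and let $\bar x=(1,\epsilon,0)$. The actions $0$ and $\mathbf e_2$ both map $\bar x$ to $e^{-\alpha h/2}\bar x$. If either were optimal, then $J(\bar x)=h\beta V(\bar x)+e^{-\theta h}J(\bar x)$. This would give $\psi(\bar x)=0$, contradicting Lemma 5. So $\mathbf e_1$ is the only optimal action, and (14) holds.

In both cases $J$ is continuous, so the set of optimal actions is upper semicontinuous in the state. It is also constant on rays. With $\epsilon$ fixed, the strict inequalities (14) therefore hold on an open cone around $\bar x$.

Start in this cone and, during step $k$, apply
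$$d(t)=-\zeta\big(x_k,\pi^*(x_k)\big)\,s(t)\,\mathbf e_3 .$$
This keeps $\eta$ constant, so the state remains on its ray. Moreover, $\|d\|\le2\epsilon\|x\|$ and $\dot s\ge\frac\alpha4s$. ∎

For example, take $\gamma=1/2$, which corresponds to a discount factor of about $0.99$ at 50 Hz, and $\alpha=1$. The threshold is then $L=1$. At $L=4$, the worst-case gain has the order of the square of the control frequency.

### B. Practical Formulation

The practical reward of [1] saturates the CLF term, clips the violation, and penalizes the input. Per unit time, its stage cost is
$$\beta\big(1-e^{-V(x)/\sigma^2}\big)+\rho\operatorname{clip}\!\Big(\frac{V(F_h(x,u))-e^{-\lambda h}V(x)}{h\,\sigma_{\dot V}},0,1\Big)+w_u\|u\|^2 .$$
Neither these changes nor the choice $\lambda<\alpha$ guarantees uniform robustness. Keep $V=s^2+p^2+(s-y)^2$, take a single input $u\in[0,1]$, and consider
$$\begin{aligned}\dot s&=-(1-u)\tfrac\alpha2s,\\ \dot p&=-(1-u)(\tfrac\alpha2+1)p,\\ \dot y&=(1-u)\big(-\tfrac\alpha2y+\nu[\min\{y,s-y\}]_+\big)+u(p-s).\end{aligned}\tag{15}$$
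For $u=0$, we have
$$\dot V=-\alpha V-2p^2-2\nu(s-y)[\min\{y,s-y\}]_+\le-\alpha V.$$
Differences in $s$ and $p$ do not grow, and the last equation has slope at most $L$ in $y$. Thus Assumptions 1 and 2 hold for $L>0$.

We allow any stage cost in (3) of the form
$$\ell_h(x,u)=\phi(V(x))+P_h(x,u).\tag{16}$$
Here $\phi\in C^1$, $\phi(0)=0$, and $\phi'>0$. The penalty $P_h\ge0$ is continuous, vanishes for $u=0$, and is bounded on bounded sets uniformly in $h$.

On (15), this class contains the nominal cost for $h\ge0$ and the practical cost for $h>0$, with any weights and any $\lambda\le\alpha$. In these cases optimal policies exist by the proof of Lemma 3.

**Theorem 3.** *Let $L>2\gamma+3\alpha/2$, so that $\nu>2\theta$. Consider (15) with a cost (16), and fix $R>0$. For every small $h>0$ and every optimal policy, a constant disturbance with*
$$\|d\|\le C_R\,h^{\nu/\theta-2}$$
*gives (4) an equilibrium $\bar x$ with $R\le\|\bar x\|\le2R$. For $h=0$, such disturbances can be arbitrarily small, so no optimal policy is even locally ISS.*

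*Proof.* Constants may now depend on $R$. Let $\kappa=\theta/\nu$, and let $\tau>0$ be a small sample time. Start from
$$x_0=R(1,1+\epsilon,0),\qquad\epsilon=B\tau^{\nu/\theta-1},$$
with $B$ chosen below. Then $(\epsilon\tau)^\kappa=B^\kappa\tau$, and $\epsilon\le\tau$ for small $\tau$.

With $I(t)=\int_0^t(1-u)\le t$ and $\eta=y/s$,
$$s=Re^{-\alpha I/2},\qquad \frac ps=(1+\epsilon)e^{-I},\qquad\dot\eta=(1-u)\nu[\min\{\eta,1-\eta\}]_++u\Big(\frac ps-1\Big).$$
Let $J_*$ be the cost of $u=0$ from $R(1,1,0)$. Along that trajectory, the CLF equals $V_*(t)=R^2e^{-\alpha t}(2+e^{-2t})$. Note that $\phi'$ lies between positive constants on $[0,6R^2]$.

Consider any input with $I(\tau)\ge\epsilon$. Then $p/s-1$ is at most $\epsilon$ before time $\tau$ and nonpositive afterwards. Hence $\eta(t)\le\epsilon\tau e^{\nu t}$, and
$$V(x(t))\ge V_*(t)-2R^2e^{-\alpha t}\min\{\epsilon\tau e^{\nu t},1\}.$$
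By (10), this input costs at least $J_*-C_1B^\kappa\tau$.

Compare it with the input that applies $u=1$ for time $N\tau$, where $N$ is a positive integer, and $u=0$ afterwards. The first phase costs at most $CN\tau$ and ends at $R(1,1+\epsilon,N\epsilon\tau)$. At time $t$ into the second phase, $\min\{N\epsilon\tau e^{\nu t},1/2\}\le\eta\le1$. Hence
$$V\le V_*(t)+R^2e^{-\alpha t}\big(3\epsilon-\min\{N\epsilon\tau e^{\nu t},1/2\}\big).$$
The additional discounting only lowers the cost of this phase. By (10), the total cost is at most $J_*+C_2N\tau-c_3N^\kappa B^\kappa\tau$.

For small $\tau$, the constants $C_1,C_2,c_3$ do not depend on $N$ or $B$. Choose $N$ with $c_3N^\kappa\ge C_1+1$, and then $B$ with $B^\kappa>C_2N$. The comparison input is then strictly cheaper. Every optimal input therefore has $I(\tau)<\epsilon$.

If $h>0$, take $\tau=h$ and $\bar x=x_0$. Then $1-\pi^*(\bar x)<\epsilon/\tau$. If $h=0$, the same inequality holds at $\bar x=x(t)$ for some $t\in[0,\tau]$. In both cases $\bar x$ is within $C\epsilon$ of $R(1,1,0)$, so
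$$\|F(\bar x,\pi^*(\bar x))\|\le C(\epsilon/\tau+\epsilon)\le C\tau^{\nu/\theta-2}.$$
Take $d=-F(\bar x,\pi^*(\bar x))$. When $h=0$, the time $\tau$ may be arbitrarily small. ∎

### C. Disturbance Gains and Learned Policies

The following corollaries give the exact worst-case orders for the two robustness questions treated in [1], with the nominal cost.

**Corollary 1.** *In the setting of Theorem 2(b), $\chi(r)=C\,\Gamma(h)r$ is an ISS gain. Every ISS gain satisfies $\chi(r)\ge c\,\Gamma(h)r$ for all $r>0$.*

*Proof.* The first claim is (12). For the second, apply the disturbance of Theorem 2(b) until $\|x\|$ reaches $\Gamma(h)r/C$, and then switch it off. This gives $\|d\|_\infty\le r$. Now let $x_0$ tend to zero within the cone. ∎

**Corollary 2.** *Suppose Assumptions 1–3 hold, $g(0)=0$, and $h\in(0,1]$. For a small constant $c$, every policy with $\sup_x\|\tilde\pi(x)-\pi^*(x)\|\le c/\Gamma(h)$ is globally exponentially stabilizing.*

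*Conversely, consider (6) with $\lambda=\alpha$, $L\ge\gamma+\alpha/2$, and small $h>0$. Within distance $C/\Gamma(h)$ of each optimal policy there is an admissible, possibly discontinuous, policy under which an open cone of initial states diverges. For $h=0$, the distance can be arbitrarily small.*

*Proof.* The policy error acts as the disturbance $g(x(t))(\tilde\pi(x_k)-\pi^*(x_k))$. During step $k$, its norm is at most $Cc\|x_k\|/\Gamma(h)$. For small $c$, inequality (13) gives $J(x_{k+1})\le e^{-\alpha h/4}J(x_k)$.

For the converse, add $\zeta(x,\pi^*(x))\,\mathbf e_3$ to $\pi^*$ on the cone of Theorem 2(b). By (14), the resulting policy is admissible and within $2\epsilon$ of $\pi^*$. It reproduces the diverging solutions. For $h=0$, add $(p/s)\mathbf e_3$ on the part of $\mathcal C$ where $p/s$ is below the desired distance. There the loop becomes $\dot x=\frac\alpha2x$. ∎

## V. Conclusion and Future Work

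An optimal CLF-RL policy can be arbitrarily less robust than the CLF controller from which its reward was built. Under Assumptions 1–3 and the nominal cost, the worst-case disturbance gain has exact order $\Gamma(h)$. It stays bounded at high control rates precisely when $\gamma>L-\alpha/2$. Heavier discounting can therefore restore uniform robustness, while no fixed weight on the violation penalty does so.

Several cases remain open. For convex input sets with $\lambda<\alpha$, our results place the threshold for $L$ only between $\gamma+\alpha/2$ and $2\gamma+3\alpha/2$. For the practical rewards, we have proved a lower bound without a matching upper bound. The upper bounds also rely on the growth condition in Assumption 3, which may fail when $g(0)\ne0$. Finally, the examples are constructed plants optimized on an exact model. It would be useful to know how much domain randomization is needed to remove their fragility.
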